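# The Set of Convergence Rates of the Scaled Gradient Modified Non-monotone Line Search Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which rates of linear convergence the scaling matrices can produce in the scaled gradient modified non-monotone method of Ansari, Babu, Sahu and Yao. At a nondegenerate interior minimizer, we show that the rates lie in an explicit set determined by pairs of Hessian eigenvalues. When the trial step is accepted, every rate in this set is attained on a quadratic by scaling matrices of period two. For strongly quasiconvex functions with 1-Lipschitz gradient, we also find the best rate that scaling can deliver from every initial point. It is governed by the first large ratio of consecutive eigenvalues, rather than by the condition number.

**AMS classification:** 90C30; 49M37; 90C26; 65K05.

## 1. Introduction

A line search method $x_{k+1}=x_k+\lambda_kd_k$ for minimizing a smooth function $f$ requires a direction, a trial step and an acceptance test. Grippo et al. [10] introduced a test that allows the function values to increase, and Zhang and Hager [15] based such a test on an average of earlier values. For the problem
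$$\min_{x\in K}f(x),$$
where $K\subseteq\mathbb R^n$ is closed and convex, Bonettini et al. [3] obtained $d_k$ from a projection involving a scaling matrix $\mathcal D_k$. Bonettini and Prato [2] proved an $\mathcal O(1/k)$ rate for this method on convex problems.

Recently, Ansari et al. [1] combined scaling matrices whose eigenvalues lie in $[1/\mu,\mu]$ with an averaged test and the trial step
$$s_k=-\frac{\nabla f(x_k)^\top d_k}{\|d_k\|^2}.$$
They gave a linear upper bound for their method (in short, SGM) and attributed its numerical performance largely to the scaling. In SGM, the direction is computed in the scaled norm, while $s_k$ is computed in the Euclidean norm. This raises the following question: *which convergence rates can be obtained by choosing the matrices $\mathcal D_k$?*

The closest earlier results concern the slowest rate. De Klerk et al. [5, 6] and Gannot [9] found tight worst-case rates for gradient methods with relative errors. Uschmajew and Vandereycken [13] treated gradient-related directions by a change of metric. Without scaling, Yu [14] studied the best and average rates under exact line search, and Perron-type theorems [12] list the possible rates of a fixed iteration. Colonius and Kliemann [4] developed a general theory of the growth rates of time-varying linear systems. To our knowledge, the whole set of rates has not been computed for a scaled gradient method of the present kind.

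In this study, we compute this set (Theorems 3.6 and 3.7). We then identify the best rate available from every initial point (Theorem 4.1). Let $h_1\le\dots\le h_n$ be the Hessian eigenvalues at the solution, and let the gradient be 1-Lipschitz. The unscaled method typically has the convergence factor $1-h_1$.

- If $h_2>\mu^2h_1$, there is an open set of initial points from which no sequence of scaling matrices reaches even the factor $1-2h_1$.
- If $h_{i+1}<\mu^2h_i$ for all $i$, the factor $1-h_n$ can be approached from every initial point, although the condition number may be almost $\mu^{2(n-1)}$.

Section 2 collects the tools. Section 3 describes the set of rates, and Section 4 gives the best and worst rates. Section 5 contains examples.

## 2. Preliminaries

Throughout, $n\ge2$ and $\mu>1$. We write $\mathfrak D_\mu$ for the set of symmetric matrices with spectrum in $[1/\mu,\mu]$, and $P_{K,\mathcal D}$ for the projection onto $K$ in the norm $\sqrt{x^\top\mathcal Dx}$. Subscripts $i,j$ refer to coordinates, $k$ counts iterations, and $e_1,\dots,e_n$ is the standard basis. Put
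$$\tau=\tfrac12(\mu-\mu^{-1}),\qquad \theta=\arctan\tau .$$

**Definition 2.1.**

(a) The *convergence factor* of a sequence $x_k\to x^*$ is $R=\limsup_k\|x_k-x^*\|^{1/k}$. If the sequence terminates at $x^*$, we put $R=0$.

(b) A function $f$ is *strongly quasiconvex* with modulus $\gamma>0$ if
$$f(tx+(1-t)y)\le\max\{f(x),f(y)\}-\tfrac\gamma2t(1-t)\|x-y\|^2,\qquad\forall x,y,\ \forall t\in[0,1].$$

(c) A vector $q$ is *admissible* for $g\ne0$ if
$$q^\top(g-q)=0\quad\text{and}\quad\|g-q\|\le\tau\|q\|.\tag{1}$$
Equivalently, $q=(u^\top g)u$ for a unit vector $u$ with $\angle(u,g)\le\theta$.

The first condition in (1) implies
$$(g-aq)^\top(g-bq)=\|g-q\|^2-(1-a)(b-1)\|q\|^2,\qquad\forall a,b\in\mathbb R.\tag{2}$$

We use the following two known results.

**Proposition 2.2.** *Let $g\neq0$ and $0<\ell<\ell'$. As $B$ ranges over the symmetric matrices with spectrum in $[\ell,\ell']$, the vector $Bg$ ranges over the ball $\{q:(q-\ell g)^\top(q-\ell'g)\le0\}$. In particular, the directions of $\mathcal Dg$, $\mathcal D\in\mathfrak D_\mu$, are exactly those within angle $\theta$ of $g$.*

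*Proof.* Write $B=\frac{\ell+\ell'}2I+\frac{\ell'-\ell}2E$, where $E$ is symmetric and $\|E\|\le1$. Taking multiples of reflections shows that the vectors $Eg$ fill the ball of radius $\|g\|$. This gives the first claim. For $\mathfrak D_\mu$, the ball has centre $\sqrt{1+\tau^2}\,g$ and radius $\tau\|g\|$, which gives the second. ∎

**Proposition 2.3** ([5, Theorem 4.2]). *Let $F:\mathbb R^n\to\mathbb R$ be $\ell$-strongly convex with $\ell'$-Lipschitz gradient, and let $z^+=z-\frac2{\ell+\ell'}\nabla F(z)$. Then*
$$F(z^+)-\min F\le\Big(\frac{\ell'-\ell}{\ell'+\ell}\Big)^2\big(F(z)-\min F\big).$$

## 3. The Line Search Method and Its Convergence Factors

Let $\beta,\delta_1\in(0,1)$ and $\delta_2\ge0$, with $\delta:=\delta_1+\delta_2<1/2$. Let $0<\alpha_{\min}\le\alpha_k\le\alpha_{\max}$ and $\eta_k\in[0,1)$. We write $g_k=\nabla f(x_k)$.

**Algorithm 3.1** (SGM [1]). Choose $x_0\in K$ and set $\mathcal T_0=f(x_0)$. For $k=0,1,\dots$:

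*Step 1.* Choose $\mathcal D_k\in\mathfrak D_\mu$ and compute $d_k=P_{K,\mathcal D_k^{-1}}(x_k-\alpha_k\mathcal D_kg_k)-x_k$. Stop if $d_k=0$.

*Step 2.* Set $s_k=-g_k^\top d_k/\|d_k\|^2$ and $\lambda_k=t_ks_k$, where $t_k$ is the largest of $1,\beta,\beta^2,\dots$ for which $x_k+\lambda_kd_k\in K$ and
$$f(x_k+\lambda_kd_k)\le\mathcal T_k+\delta_1\lambda_kg_k^\top d_k-\delta_2\lambda_k^2\|d_k\|^2.$$

*Step 3.* Set $x_{k+1}=x_k+\lambda_kd_k$ and $\mathcal T_{k+1}=\eta_{k+1}\mathcal T_k+(1-\eta_{k+1})f(x_{k+1})$.

**Remark 1.** We explicitly reject trial points outside $K$, where $f$ need not be defined. We also allow $\eta_k\to1$. Since $g_k^\top d_k<0$, we have $f(x_{k+1})\le\mathcal T_k$, and hence $f(x_k)\le\mathcal T_k$ for all $k$.

A sequence generated by Algorithm 3.1 is called a *run*. The convergence theory in [1] yields $g_k\to0$, so it concerns solutions at which the gradient vanishes. We work under the following assumption.

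**(A)** The point $x^*$ is interior to $K$, $f$ is $C^2$ near $x^*$, $\nabla f(x^*)=0$, and $H=\nabla^2f(x^*)$ is positive definite.

After a translation and a rotation, we take $x^*=0$, $f(x^*)=0$ and $H=\operatorname{diag}(h_1,\dots,h_n)$, with $h_1\le\dots\le h_n$.

**Definition 3.2.** For $\rho\in[0,1)$, the *nodes of index $i$* are $h_i/(1-\rho)$ and $h_i/(1+\rho)$. The set $\Sigma(H)$ consists of those $\rho\in[0,1)$ for which there are nodes $a,b$ of *different* indices such that
$$0\le(1-a)(b-1)\le\tau^2.$$

The set $\Sigma(H)$ is a finite union of intervals. For $\tau=0$, it reduces to those factors $|1-h_i|$ of the gradient method that are less than one.

**Proposition 3.3.** *Suppose that $g_k\ne0$ and $x_k-\alpha_k\mathcal D_kg_k\in K$.*

(a) *The vector $q_k=-s_kd_k$ is admissible for $g_k$, and $x_{k+1}=x_k-t_kq_k$. If $K=\mathbb R^n$, every admissible vector arises from some $\mathcal D_k$.*

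(b) *Suppose that the segment $[x_k,x_k-q_k]$ lies in $K$ and that $\nabla f$ is $L$-Lipschitz on it. Then Step 2 accepts every $t\in(0,1]$ with $t(L+2\delta_2)\le2(1-\delta_1)$. In particular, $t_k=1$ if $L\le2(1-\delta)$.*

*Proof.* (a) Here $d_k=-\alpha_k\mathcal D_kg_k$, so $q_k=(u^\top g_k)u$ with $u=\mathcal D_kg_k/\|\mathcal D_kg_k\|$. Apply Proposition 2.2.

(b) Since $g_k^\top q_k=\|q_k\|^2$, the test reads
$$f(x_k-tq_k)\le\mathcal T_k-(\delta_1t+\delta_2t^2)\|q_k\|^2.\tag{3}$$
The descent lemma gives $f(x_k-tq_k)\le f(x_k)-(t-Lt^2/2)\|q_k\|^2$. The claim follows from $f(x_k)\le\mathcal T_k$. ∎

The next inequality is the main tool. It makes no assumption on the products $A_iB_i$, and this is why only different indices appear in Definition 3.2.

**Proposition 3.4.** *Let $T,A_i,B_i>0$ satisfy $A_iB_j\ge T$ for all $i\ne j$. If $w,p\in\mathbb R^n$ satisfy $w^\top p=0$ and $\|w\|^2\le T\|p\|^2$, then*
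$$S:=\sum_{i=1}^n\frac{(w_i+A_ip_i)(w_i-B_ip_i)}{A_i+B_i}\le0.$$

*Proof.* We may assume $p\ne0$. Put
$$u_i=\frac{A_ip_i+w_i}{A_i+B_i},\qquad v_i=\frac{B_ip_i-w_i}{A_i+B_i}.$$
Then $p=u+v$ and $w_i=B_iu_i-A_iv_i$. Therefore
$$S=-\sum_i(A_i+B_i)u_iv_i=w^\top(u-v)-\sum_iA_iv_i^2-\sum_iB_iu_i^2.\tag{4}$$
Let
$$G=\|u\|^2\|v\|^2-(u^\top v)^2=\sum_{i<j}(u_iv_j-u_jv_i)^2.$$
The component of $u-v$ orthogonal to $p=u+v$ has length $2\sqrt G/\|p\|$. Hence $w^\top(u-v)\le2\sqrt{TG}$.

Renumber the coordinates so that $A_1\le\dots\le A_n$. Set $\omega_1=A_1$ and $\omega_i=A_2$ for $i\ge2$. Since $B_1\ge T/A_2$ and $B_i\ge T/A_1$ for $i\ge2$, we have
$$A_i\ge\omega_i,\qquad B_i\ge\frac{T\omega_i}{A_1A_2},\qquad\omega_i\omega_j\ge A_1A_2\quad(i\ne j).$$
By Lagrange's identity,
$$\Big(\sum_iA_iv_i^2\Big)\Big(\sum_iB_iu_i^2\Big)\ge\frac T{A_1A_2}\sum_{i<j}\omega_i\omega_j(u_iv_j-u_jv_i)^2\ge TG.$$
Thus the last two sums in (4) add up to at least $2\sqrt{TG}$, and $S\le0$. ∎

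We now construct a quadratic form, possibly indefinite, that excludes a given factor. The use of such forms to separate rates is classical in dynamical systems; see [8]. Evaluating a quadratic constraint on the circle of radius $\rho$ is the frequency-domain idea used in [9].

**Proposition 3.5.** *Assume (A). Let $0<t_-\le t_+$, and let $\rho\in(0,1)$ satisfy $\rho\notin\Sigma(tH)$ for all $t\in[t_-,t_+]$. Then there is a quadratic form $V$ such that*
$$V(x-tq)\ge\rho^2V(x)+\|x\|^2\tag{5}$$
*for all sufficiently small $x\ne0$, all $t\in[t_-,t_+]$ and all $q$ admissible for $\nabla f(x)$.*

*Proof.* Let $J=[1/t_+,1/t_-]$, and consider the nodes of $H$ at $\rho$. By hypothesis, none lies in $J$. Moreover, if $a$ and $b$ are nodes of different indices lying to the left and right of $J$, respectively, then
$$(r-a)(b-r)>\tau^2r^2,\qquad\forall r\in J.$$

Choose $a_i<\min J$ slightly larger than the largest node of index $i$ to the left of $J$. Choose $b_i>\max J$ slightly smaller than the smallest node of index $i$ to the right of $J$. Since $J$ is compact, the strict inequalities persist. Where the required node does not exist, we afterwards take $a_i=-M$ or $b_i=M$ with $M$ large. Then $[a_i,b_i]$ contains no node of index $i$, and
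$$(r-a_i)(b_j-r)\ge\tau^2r^2,\qquad\forall r\in J,\ i\ne j.$$

Let $g=\nabla f(x)$, $p=tq$, $r=1/t$ and $w=g-rp$. Proposition 3.4, with $A_i=r-a_i$, $B_i=b_i-r$ and $T=\tau^2r^2$, gives
$$\sum_i\frac{(g_i-a_ip_i)(g_i-b_ip_i)}{b_i-a_i}\le0.$$
Put $y=x-p$ and define the binary quadratic forms
$$\phi_i(\xi,\zeta)=\frac{\big(h_i\xi-a_i(\xi-\zeta)\big)\big(h_i\xi-b_i(\xi-\zeta)\big)}{b_i-a_i}.$$
We have $g=Hx+o(\|x\|)$ and $\|p\|\le t_+\|g\|$. Hence $\sum_i\phi_i(x_i,y_i)\le o(\|x\|^2)$, uniformly in $t$ and $q$.

Both nodes of index $i$ lie outside $[a_i,b_i]$, so $c_i^\pm:=\phi_i(1,\pm\rho)/(4\rho^2)>0$. Expanding $\phi_i$ in the variables $\rho\xi\pm\zeta$, we find $P_i\in\mathbb R$ such that
$$\phi_i(\xi,\zeta)=c_i^+(\rho\xi+\zeta)^2+c_i^-(\rho\xi-\zeta)^2+P_i(\rho^2\xi^2-\zeta^2).$$
With $c=\min_{i,\pm}c_i^\pm$ and $\widetilde V(x)=\sum_iP_ix_i^2$, this yields
$$\widetilde V(y)-\rho^2\widetilde V(x)\ge2c\rho^2\|x\|^2-o(\|x\|^2).$$
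Take $V=\widetilde V/(c\rho^2)$. ∎

**Theorem 3.6.** *Assume (A), and let an infinite run converge to $x^*$ with factor $R<1$. Put $t_-=\liminf t_k$ and $t_+=\limsup t_k$. Then $t_->0$ and*
$$R\in\bigcup_{t\in[t_-,t_+]}\Sigma(tH).$$

*Proof.* For large $k$, Proposition 3.3 applies with any fixed $L>h_n$. Thus $t_k$ takes finitely many values, and eventually $t_k\in[t_-,t_+]$ with $t_->0$.

Suppose that $R>0$ and that the assertion fails. Take $V$ from Proposition 3.5 with $\rho=R$, and choose $C>R^{-2}$ such that $|V(x)|\le C\|x\|^2$. Writing $V_k=V(x_k)$, we find $k_0$ such that
$$V_{k+1}\ge R^2V_k+\|x_k\|^2,\qquad\forall k\ge k_0.$$

*Case 1: $V_k>0$ for some $k\ge k_0$.* From then on, $V_{k+1}\ge(R^2+1/C)V_k$. Since $\|x_k\|^2\ge V_k/C$, we get $R^2\ge R^2+1/C$, a contradiction.

*Case 2: $V_k\le0$ for all $k\ge k_0$.* Then
$$0\le|V_{k+1}|\le R^2|V_k|-\|x_k\|^2\le(R^2-1/C)|V_k|.$$
In particular, $\|x_k\|^2\le R^2|V_k|$. Hence $R^2\le R^2-1/C$, again a contradiction.

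It remains to treat $R=0$. Along a subsequence, $\|x_{k+1}\|/\|x_k\|\to0$, $t_k\to t\in[t_-,t_+]$ and $x_k/\|x_k\|\to z$. Then $t_kq_k/\|x_k\|\to z$, and (1) gives
$$z^\top(tHz-z)=0,\qquad\|tHz-z\|\le\tau.$$
The first relation shows that $th_i\le1\le th_{i+1}$ for some $i$. The matrix $(tH-th_iI)(tH-th_{i+1}I)$ is positive semidefinite. By (2), therefore,
$$0\le(1-th_i)(th_{i+1}-1)\le\|tHz-z\|^2\le\tau^2.$$
Thus $0\in\Sigma(tH)$. ∎

We next show that $\Sigma(H)$ is exact. Define
$$\bar\rho=\begin{cases}1,&h_n<2(1-\delta),\\ \min\big\{\sqrt{\liminf\eta_k},\,1-2\delta\big\},&\text{otherwise.}\end{cases}$$
For example, if $\eta_k\to1$ and $\delta$ has the value $0.0011$ used in [1], then $\bar\rho\ge0.9978$ for every $H$.

**Theorem 3.7.** *Assume (A).*

(a) *Every infinite run converging to $x^*$ with factor $R<\bar\rho$ satisfies $R\in\Sigma(H)$.*

(b) *Let $\rho\in\Sigma(H)\cap(0,\bar\rho)$. For $f(x)=\frac12x^\top Hx$ on $\mathbb R^n$, there is a run with $x_0\neq0$, $\mathcal D_{k+2}=\mathcal D_k$ and $f(x_k)=\rho^{2k}f(x_0)$ for all $k$. Its factor is $\rho$.*

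*Proof.* (a) By Theorem 3.6, it suffices to show that $t_k=1$ eventually. If $h_n<2(1-\delta)$, this follows from Proposition 3.3(b).

Otherwise, choose $\eta$ with $R^2<\eta<\liminf\eta_k$. For large $k$, we have $\mathcal T_k\ge f(x_k)>0$ and $\mathcal T_{k+1}\ge\eta\mathcal T_k$. On the other hand,
$$f(x_k-q_k)+\delta\|q_k\|^2=\mathcal O(\|x_k\|^2)=o(\eta^k).$$
Hence (3) eventually holds with $t=1$.

(b) There are $i\ne j$ and $z,z'\in\{\rho,-\rho\}$ such that
$$a=\frac{h_i}{1-z}\le1\le b=\frac{h_j}{1-z'},\qquad(1-a)(b-1)\le\tau^2.$$
Choose $\xi,\zeta$ with $\xi^2+\zeta^2=a\xi^2+b\zeta^2=1$, and set
$$x_k=\frac{\xi z^k}{1-z}\,e_i+\frac{\zeta(z')^k}{1-z'}\,e_j.$$
Then $f(x_k)=\rho^{2k}f(x_0)$, and
$$q_k:=x_k-x_{k+1}=\xi z^ke_i+\zeta(z')^ke_j,\qquad g_k=a\xi z^ke_i+b\zeta(z')^ke_j.$$
We have $\|q_k\|^2=g_k^\top q_k=\rho^{2k}$ and $(g_k-aq_k)^\top(g_k-bq_k)=0$. By (2), $q_k$ is admissible, so it arises from some $\mathcal D_k$. Since $x_{k+2}=\rho^2x_k$, we may take $\mathcal D_{k+2}=\mathcal D_k$.

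It remains to check that $t=1$ is accepted. If $h_n<2(1-\delta)$, use Proposition 3.3(b). Otherwise $\rho<1-2\delta$, and $f(x_k)\ge\rho^{2k}/(2(1+\rho))$ gives
$$f(x_k)-f(x_{k+1})\ge\tfrac12(1-\rho)\|q_k\|^2\ge\delta\|q_k\|^2.$$
Thus (3) holds. ∎

**Remark 2.**

(a) The argument for Theorem 3.6 applies to any iteration $x_{k+1}=x_k-t_kq_k$ with admissible $q_k$ and $t_k\in[t_-,t_+]$. For this class, the construction above with $tH$ in place of $H$ attains the whole union. Hence arbitrary switching of directions and steps produces no factor below one beyond those of planar orbits with directions of period two.

(b) Suppose that $K$ is a polyhedron, and that $x^*$ and eventually $x_k$ and $x_k+d_k$ lie in the relative interior of one face of dimension at least two. The compression of $\mathcal D_k^{-1}$ to the direction space of that face again has spectrum in $[1/\mu,\mu]$. Thus Theorems 3.6 and 3.7(a) hold with the reduced Hessian, provided it is positive definite.

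## 4. Best and Worst R-linear Convergence

In this section, $K=\mathbb R^n$. If $f$ is $C^2$ and strongly quasiconvex, differentiation in Definition 2.1(b) gives
$$f(y)\le f(x)\quad\Longrightarrow\quad\nabla f(x)^\top(x-y)\ge\tfrac\gamma2\|x-y\|^2.\tag{6}$$
Thus $\{f\le f(x)\}$ lies in the ball of radius $2\|\nabla f(x)\|/\gamma$ about $x$. It follows that $f$ has a minimizer $x^*$, which is its only stationary point. Taking $y=x^*$ in (6) gives $H\succeq\frac\gamma2I$, so (A) holds.

We first take $\nabla f$ to be 1-Lipschitz. This is the normalization in which $s_k$ minimizes the upper bound given by the descent lemma. Let $R^*(x_0)$ be the infimum of the convergence factors of all runs starting at $x_0$.

**Theorem 4.1.** *Let $f$ be $C^2$ and strongly quasiconvex with 1-Lipschitz gradient, and suppose that no ratio $h_{i+1}/h_i$ equals $\mu^2$. If all these ratios are less than $\mu^2$, put $\sigma^*=h_n$. Otherwise, let $m$ be the first index with $h_{m+1}>\mu^2h_m$, and put*
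$$\sigma^*=\frac{2h_mh_{m+1}}{h_m+h_{m+1}+\sqrt{(h_{m+1}-h_m)^2-4\tau^2h_mh_{m+1}}}\in(h_m,2h_m).$$
*Then:*

(a) *$R^*(x_0)\le1-\sigma^*$ for every $x_0$.*

(b) *$R^*(x_0)=1-\sigma^*$ on a nonempty open set whose closure contains $x^*$.*

*Proof.* By Proposition 3.3, $t_k=1$ and $f(x_{k+1})\le f(x_k)-\frac12\|q_k\|^2$. Since $\|g_k\|^2\le(1+\tau^2)\|q_k\|^2$, we have $g_k\to0$. By (6), every run converges to $x^*=0$, and runs starting near $0$ remain near $0$.

For $0<h<h'$, put
$$\psi_{h,h'}(\sigma)=(1-h/\sigma)(h'/\sigma-1).$$
This is a concave quadratic in $1/\sigma$. On $[h,\,2hh'/(h+h')]$, it increases from $0$ to its maximum $(h'-h)^2/(4hh')$. The maximum is less or greater than $\tau^2$ according as $h'/h$ is less or greater than $\mu^2$. When $m$ exists, $\sigma^*$ is the smaller solution of $\psi_{h_m,h_{m+1}}(\sigma)=\tau^2$.

Write $\chi(x)=x^\top Hx/\|x\|^2$. For $x\neq0$ in the span of two eigenvectors with eigenvalues $h<h'$, direct calculation gives
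$$\tan^2\angle(x,Hx)=\psi_{h,h'}(\chi(x)).\tag{7}$$

(a) We pass the error from one eigenvector to the next. A related transfer between modes appears in the counterexamples of Eden et al. [7] for parabolic equations.

Fix $\sigma\in(0,\sigma^*)$ and define the open cone
$$\mathcal G=\{x\ne0:\ \angle(x,Hx)<\theta,\ \chi(x)>\sigma\}.$$
Let $\Phi_{\mathcal D}$ be the SGM update for $\frac12x^\top Hx$ with scaling matrix $\mathcal D$. It is homogeneous of degree one and continuous away from $0$. Let $\mathcal C$ be the set of points that a finite, possibly empty, composition of these maps sends into $\mathcal G$. Then $\mathcal C$ is an open cone. We claim that $\mathcal C=\mathbb R^n\setminus\{0\}$.

We first treat eigenvectors, by downward induction on the eigenvalue. Those with eigenvalue greater than $\sigma$ lie in $\mathcal G$. Let $v$ be a unit eigenvector with eigenvalue $h\le\sigma$, and let $v'\in\mathcal C$ be a unit eigenvector for the next larger eigenvalue $h'$. Put $x(\varphi)=v\cos\varphi+v'\sin\varphi$.

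By (7), there is $\varphi_1\in(0,\pi/2]$ such that $x(\varphi_1)\in\mathcal C$ and $\angle(x(\varphi),Hx(\varphi))<\theta$ on $[0,\varphi_1]$. Indeed, if $h'<\mu^2h$, take $\varphi_1=\pi/2$. Otherwise $(h,h')=(h_m,h_{m+1})$, and we choose $\varphi_1$ with $\sigma<\chi(x(\varphi_1))<\sigma^*$.

Suppose that $v\notin\mathcal C$. Since $\mathcal C$ is open, there is a largest $\varphi_0\in[0,\varphi_1)$ with $x:=x(\varphi_0)\notin\mathcal C$. Then $x\notin\mathcal G$, so $\chi(x)\le\sigma<1$. For small $\varepsilon>0$, the vector $u=x(\varphi_0-\varepsilon)$ is within angle $\theta$ of $Hx$. Hence, with $c=u^\top Hx$, some $\mathcal D\in\mathfrak D_\mu$ satisfies
$$\Phi_{\mathcal D}(x)=x-cu=(1-c\cos\varepsilon)\,x(\varphi_0)+c\sin\varepsilon\;x(\varphi_0+\pi/2).$$
As $\varepsilon\to0$, we have $c\to\chi(x)\in(0,1)$. Thus, for small $\varepsilon$, this point is a positive multiple of $x(\varphi)$ for some $\varphi\in(\varphi_0,\varphi_1]$. It follows that $x\in\mathcal C$, a contradiction.

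Now let $x\ne0$ not be an eigenvector. Since $\Phi_I=I-H$ is positive semidefinite, the normalized vectors $(I-H)^kx$ converge to an eigenvector. They eventually enter $\mathcal C$, which proves the claim.

Return to $f$ and run SGM from $x_0$ with $\mathcal D_k=I$. If the run terminates, there is nothing to prove. Otherwise, a subsequence of $x_k/\|x_k\|$ converges to some $z\in\mathcal C$. Fix finitely many matrices that send $z$ to a point $z'\in\mathcal G$ in the quadratic model.

The update for $f$ equals $\Phi_{\mathcal D}(x)+o(\|x\|)$. We switch to these matrices at a sufficiently late index of the subsequence. This produces an iterate $\hat x$ arbitrarily close to $0$, whose direction $u=\hat x/\|\hat x\|$ is arbitrarily close to that of $z'$. We may therefore assume
$$\chi(u)>\sigma,\qquad\angle(u,\nabla f(su))<\theta\quad\text{for }0<s\le\|\hat x\|.$$
From then on, choose $\mathcal D_kg_k$ in the direction $u$. The iterates have the form $x_k=\nu_ku$, where
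$$\nu_{k+1}=\nu_k-u^\top\nabla f(\nu_ku)\in[0,\nu_k).$$
Either the run terminates, or $\nu_{k+1}/\nu_k\to1-\chi(u)<1-\sigma$. Letting $\sigma\uparrow\sigma^*$ proves (a).

(b) Suppose first that $m$ does not exist. If $h_n=1$, the assertion follows from (a). If $h_n<1$, then
$$\|x_{k+1}\|\ge\|x_k\|-\|g_k\|\ge(1-h_n-o(1))\|x_k\|\qquad\text{as }x_k\to0.$$
Hence every run from a small $x_0\ne0$ is infinite and has $R\ge1-h_n$.

Now suppose that $m$ exists, and put $\sigma_0=2h_mh_{m+1}/(h_m+h_{m+1})<1$. Let $\sigma\in(\sigma^*,\sigma_0]$. Since $h_n\le1$, we have $\sigma\le2h_m/(1+h_m)$, and so
$$\frac{h_i}{2-\sigma}\le\frac1{2-\sigma}\le\frac{h_m}\sigma,\qquad\forall i.$$
Thus, at $\rho=1-\sigma$, every node is at most $h_m/\sigma<1$ or at least $h_{m+1}/\sigma>1$. Since $\psi_{h_m,h_{m+1}}(\sigma)>\tau^2$, we conclude that
$$\Sigma(H)\cap[1-\sigma_0,\,1-\sigma^*)=\emptyset.\tag{8}$$

Take $V$ from Proposition 3.5 with $\rho=1-\sigma_0$ and $t_\pm=1$. Apply (5) to $x=\varepsilon e_1$ and $q=\nabla f(x)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
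$$\big((1-h_1)^2-\rho^2\big)V(e_1)\ge1.$$
Since $1-h_1>\rho$, the open cone $\{V>0\}$ is nonempty. For small $x_0$ in this cone, every run satisfies $V(x_k)\ge\rho^{2k}V(x_0)>0$. The run is therefore infinite and has $R\ge1-\sigma_0$. By Theorem 3.6 and (8), $R\ge1-\sigma^*$. ∎

For strongly convex functions, the largest factor also holds as a global bound. We use the change of metric employed in [13], with the metric bounds chosen by Definition 3.2.

**Theorem 4.2.** *Let $f$ be $\gamma$-strongly convex with $L$-Lipschitz gradient, where $L<2(1-\delta)$. Let $\rho_*$ be the unique solution in $(\max\{1-\gamma,L-1\},1)$ of*
$$\Big(1-\frac L{1+\rho}\Big)\Big(\frac\gamma{1-\rho}-1\Big)=\tau^2.$$
*Then every run satisfies*
$$f(x_k)-f(x^*)\le\rho_*^{2k}\big(f(x_0)-f(x^*)\big),\qquad\forall k\ge0,$$
*and equality holds for a nontrivial run on a quadratic function.*

*Proof.* The left side of the equation increases from $0$ to $\infty$ on the stated interval, so $\rho_*$ is well defined. By Proposition 3.3, $t_k=1$.

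Put $a=L/(1+\rho_*)$ and $b=\gamma/(1-\rho_*)$. By (2), $(g_k-aq_k)^\top(g_k-bq_k)\le0$. Proposition 2.2 then gives $q_k=Bg_k$ for a symmetric $B$ with spectrum in $[1/b,1/a]$.

The function $F(z)=f(B^{1/2}z)$ is $(1-\rho_*)$-strongly convex with $(1+\rho_*)$-Lipschitz gradient. In the variable $z$, the update is $z^+=z-\nabla F(z)$, so Proposition 2.3 gives the bound.

Finally, $\rho_*\in\Sigma(H)$ when $h_1=\gamma$ and $h_n=L$. Equality follows from Theorem 3.7(b). ∎

## 5. Numerical Illustrations

The values below are rounded evaluations of the preceding formulas for $f(x)=\frac12x^\top Hx$.

**Example 5.1.** Let $H=\operatorname{diag}(0.01,1)$. For the value $\mu=1.25$ used in [1],
$$\Sigma(H)\approx[0,\ 0.04867]\cup[0.989995,\ 0.990923].$$
No choice of scaling matrices gives a factor between these intervals.

Table 1 shows the effect of $\mu$. Its last column refers to the ordinary scaled step $x_{k+1}=x_k-\mu\operatorname{diag}(\mu,1/\mu)g_k$.

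| $\mu$ | SGM, worst | SGM, best guaranteed | Ordinary scaled step |
|---|---|---|---|
| 1 | 0.010000 | 0.010000 | 0.0100 |
| 1.25 | 0.009077 | 0.010005 | 0.0156 |
| 5 | 0.000798 | 0.010662 | 0.2500 |
| 9 | 0.000247 | 0.013833 | 0.8100 |

*Table 1. Values of $1-R$; larger values mean faster convergence.*

As $\mu\uparrow10$, $\sigma^*$ tends to $0.0198$. For $\mu>10$, it jumps to $1$.

The experiments in [1] use the Hessian itself as the scaling matrix. Here $10H\in\mathfrak D_{10}$ generates an orbit as in Theorem 3.7(b) with $\rho=(h_2^2-h_1^2)/(h_2^2+h_1^2)$, so $1-\rho\approx1.9998\cdot10^{-4}$. The worst value over all of $\mathfrak D_{10}$ is about $1.9996\cdot10^{-4}$.

**Example 5.2.** Let $n=12$, $h_i=100^{(i-12)/11}$ and $\mu=1.25$. The extreme eigenvalues are those of Example 5.1, but each consecutive ratio is about $1.52<\mu^2$. Hence $R^*(x_0)=0$ for every $x_0$. Inserting ten eigenvalues lowers the best guaranteed factor from $0.989995$ to $0$.

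## 6. Conclusion

In this study, we determined the convergence factors of SGM at a nondegenerate interior minimizer. The description is exact on $(0,\bar\rho)$, which is all of $(0,1)$ when $h_n<2(1-\delta)$. For the remaining factors, where backtracking may persist, we proved only the inclusion in Theorem 3.6.

The matrices constructed in Theorem 4.1(a) use knowledge of $H$ and $x^*$. That theorem is therefore an exact limit for all scaling rules, rather than a practical rule. It shows that, with the Euclidean trial step, one large ratio at the bottom of the Hessian spectrum can remove almost all the benefit usually expected from preconditioning [11].
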